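# Extrapolation of Stationary Random Fields at All Levels Simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extrapolate a stationary random field by predictors which keep its marginal law. The error at a level is the mean volume of the symmetric difference of the excursion sets. For an arbitrary field, we construct one predictor whose error at every level is at most 3/2 times the smallest error attainable at that level. The constant is best possible, already for symmetric $\alpha$-stable fields with any $\alpha<2$. For Gaussian fields with unknown mean, and for elliptical fields with unknown location and scale, we show that the linear predictor of Das, Makogin and Spodarev is optimal among all measurable law-preserving predictors.

## 1. Introduction

Kriging needs second moments, and it smooths: the excursion sets of a kriged surface have, on average, the wrong size. Das, Makogin and Spodarev [5] proposed to require instead that the predictor have the marginal law of the field, and to minimize the mean volume on which the two excursion sets disagree. They solved this problem for *linear* predictors of *Gaussian* fields [5, Theorems 3.2 and 3.5]. Their solution is explicit, unique and the same for all levels. It also minimizes the mean square error under the constraint, and so agrees with Cressie's constrained kriging [4]. For other fields, they left open both the solution and the choice of levels.

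Makogin and Spodarev [12] later averaged the error over a fixed distribution of levels and proved existence and consistency within parametric families of predictors. Max-linear predictors of max-stable fields are treated in [13]. In both papers the weights are found numerically. Among all measurable predictors, the optimum at a *single* level is given by the Neyman–Pearson lemma, as shown by Verma, Stoev and Chen [19]. It is free of the level for completely specified Gaussian copulas and a few other models, but not in general; see Bobbia and Stoev [2, Section 2], who also optimize homogeneous predictors as the level tends to infinity. For the squared loss, the law constraint leads to optimal transport [7]. For general fields, the only guarantee known to us that holds at all levels at once is the factor 2 for conditional simulation, which follows from the argument of Cover and Hart [3].

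We determine how much of the Gaussian theorem of [5] survives for arbitrary fields. There is always an explicit law-preserving predictor, involving no choice of levels, which at every level is within the factor 3/2 of the best measurable law-preserving predictor designed for that level. No smaller factor is possible. No moments, densities or infinite divisibility are assumed. The construction uses the "proportional to squares" randomization, which we borrow from social choice theory, see [1].

The paper is arranged as follows. Section 2 contains the construction, the bound 3/2 and the removal of the randomization. In Section 3 the mean is unknown, and [5, Theorem 3.2] is extended from linear to all predictors and from Gaussian fields to all their scale mixtures. Section 4 deals with moving averages. There we prove that 3/2 is sharp, and that linear law-preserving predictors obey no bound of this kind.

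We write $v_d$ for the volume in $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for an indicator, $\mathbf e=(1,\dots,1)^\top$, and $\mathbf e_j$ for the coordinate vectors. The standard normal c.d.f. is $\Phi$, and $\overline\Phi=1-\Phi$. For a c.d.f. $F$, put $F^{-1}(s)=\inf\{x:F(x)\ge s\}$.

## 2. Extrapolation at All Levels

Let $X=\{X(t),t\in\mathbb R^d\}$ be a real, measurable, strictly stationary random field with marginal c.d.f. $F$. In this section its law is known. We observe $\mathbf X=(X(t_1),\dots,X(t_n))^\top$ at distinct points. Let $V=(V_1,V_2)$ be uniform on $(0,1)^2$ and independent of $X$.

A *predictor* is a random variable $Y=g(\mathbf X,V)$ with $g$ Borel. It is *admissible*, written $Y\in\mathcal A$, if its c.d.f. is $F$. An *admissible extrapolator* is a field $Y(t)=g(t,\mathbf X,V)$ with $g$ Borel and $Y(t)\in\mathcal A$ for all $t$. Put
$$
\varepsilon_t(u,Y)=\mathbf P\big(\{X(t)>u\}\,\Delta\,\{Y>u\}\big),\qquad \varepsilon_t^*(u)=\inf_{Y\in\mathcal A}\varepsilon_t(u,Y).
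$$
For a compact $W\subset\mathbb R^d$, let $A_X(u)=\{t\in W:X(t)>u\}$. By Fubini's theorem, the error considered in [5] is
$$
\mathcal E(u,Y):=\mathbb E\,v_d\big(A_X(u)\Delta A_Y(u)\big)=\int_W\varepsilon_t(u,Y(t))\,dt .
$$
For admissible extrapolators it is at least $\mathcal E^*(u):=\int_W\varepsilon^*_t(u)\,dt$.

Every $Y\in\mathcal A$ satisfies
$$
\varepsilon_t(u,Y)=2\,\mathbf P(X(t)\le u<Y)=2\,\mathbf P(Y\le u<X(t)),\tag{2.1}
$$
$$
|\varepsilon_t(u,Y)-\varepsilon_t(v,Y)|\le 2|F(u)-F(v)|.\tag{2.2}
$$
The bound (2.2) passes to $\varepsilon_t^*$, which is therefore right-continuous.

We first show how to make a predictor admissible. For $Y=g(\mathbf X,V_1)$ with values in $[-\infty,\infty]$ and c.d.f. $F_Y$, set
$$
\mathcal RY=F^{-1}(U),\qquad U=F_Y(Y-)+V_2\big(F_Y(Y)-F_Y(Y-)\big).
$$

**Lemma 2.1.** *We have $\mathcal RY\in\mathcal A$. For all $u,v\in\mathbb R$, one of the events $\{\mathcal RY>u\}$, $\{Y>v\}$ a.s. contains the other. Moreover,*
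$$
\varepsilon_t(u,\mathcal RY)\le 2\max\big\{\mathbf P(X(t)\le u<Y),\ \mathbf P(Y\le u<X(t))\big\}.\tag{2.3}
$$

*Proof.* The distributional transform $U$ is uniform on $(0,1)$, see [17]. Hence $\mathcal RY\in\mathcal A$ and $\{\mathcal RY>u\}=\{U>F(u)\}$. The event $\{Y\le v\}$ is contained in $\{U\le F_Y(v)\}$ and has the same probability. So $\{Y>v\}=\{U>F_Y(v)\}$ a.s., which gives the second claim. For (2.3), use the first identity in (2.1) if $\{\mathcal RY>u\}\subset\{Y>u\}$, and the second one otherwise. ∎

Fix $t$ and a regular conditional law of $X(t)$ given $\mathbf X$. Write
$$
p_u=\mathbf P(X(t)>u\mid\mathbf X),\qquad q_u=1-p_u .
$$
Let $\theta_u$ be the lower $F(u)$-quantile of the random variable $p_u$ if $0<F(u)<1$, and let $\theta_u=1/2$ otherwise. Then $\mathbf P(p_u>\theta_u)\le1-F(u)\le\mathbf P(p_u\ge\theta_u)$. Hence there is $\gamma_u\in[0,1]$ such that
$$
\varphi_u=\mathbb I\{p_u>\theta_u\}+\gamma_u\mathbb I\{p_u=\theta_u\}
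$$
has mean $1-F(u)$. The next lemma is the known single-level solution [19], [2, Theorem 2.2], in the form we need.

**Lemma 2.2.** *We have*
$$
\varepsilon^*_t(u)=2\,\mathbb E[\varphi_uq_u]=2\,\mathbb E[(1-\varphi_u)p_u].\tag{2.4}
$$
*A predictor $Y\in\mathcal A$ attains this value if and only if $\{p_u>\theta_u\}\subset\{Y>u\}\subset\{p_u\ge\theta_u\}$ a.s.*

*Proof.* The two expectations agree because $\mathbb E\varphi_u=\mathbb Ep_u$. Let $Y\in\mathcal A$ and $\psi=\mathbf P(Y>u\mid\mathbf X)$. Given $\mathbf X$, the variables $Y$ and $X(t)$ are independent, so $\varepsilon_t(u,Y)=2\mathbb E[\psi q_u]$. Since $\mathbb E\psi=\mathbb E\varphi_u$,
$$
\mathbb E[\psi q_u]-\mathbb E[\varphi_uq_u]=\mathbb E\big[(\varphi_u-\psi)(p_u-\theta_u)\big].
$$
The last integrand is nonnegative, and it vanishes a.s. exactly under the stated inclusions. By Lemma 2.1, they hold for $Y=\mathcal R\,\mathbb I\{V_1\le\varphi_u\}$. ∎

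The optimal events need not decrease with $u$, so in general they are not the excursion events of one predictor. We define
$$
L=\inf\{r\in\mathbb Q:p_r\le\theta_r\},\qquad M=\sup\{r\in\mathbb Q:p_r\ge\theta_r\}.
$$
At rational levels, the single-level rules predict an excursion below $L$ and none above $M$. They may conflict only in between, and there we use a conditional quantile of random order:
$$
Q=\inf\{u\in\mathbb R:p_u\le\tau\},\qquad \tau=\frac{\sqrt{V_1}}{\sqrt{V_1}+\sqrt{1-V_1}} .
$$
Our extrapolator is
$$
\widehat X(t)=\mathcal RY_0,\qquad Y_0=\max\{L,\min\{Q,M\}\}.\tag{2.5}
$$
The conditional laws can be chosen jointly Borel in $t$ and the data, by the disintegration theorem for kernels [8, Chapter 1]. Taking quantiles and countable extrema preserves this property, so $\widehat X$ is an admissible extrapolator.

**Theorem 2.3.** *Let $X$ be any measurable stationary random field.*

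(i) *For all $t\in\mathbb R^d$, all compact $W$ and all $u\in\mathbb R$,*
$$
\varepsilon_t\big(u,\widehat X(t)\big)\le\tfrac32\,\varepsilon^*_t(u),\qquad \mathcal E(u,\widehat X)\le\tfrac32\,\mathcal E^*(u).
$$

(ii) *Fix $t$ and suppose that $\mathbf P(p_u=\theta_u)=0$ for all $u$. If some $Z\in\mathcal A$ attains $\varepsilon_t^*(u)$ for all $u$, then $\widehat X(t)=Z$ a.s.*

*Proof.* (i) For $p\in[0,1]$ and $q=1-p$, we have
$$
w(p):=\mathbf P(\tau<p)=\frac{p^2}{p^2+q^2}.
$$
The inequality $2pq\le p^2+q^2$ gives
$$
q\,w(p)\le p/2,\qquad p\,(1-w(p))\le q/2 .\tag{2.6}
$$
As $u\mapsto p_u$ is nonincreasing and right-continuous, $\{Q>u\}=\{\tau<p_u\}$. Thus $\mathbf P(Q>u\mid\mathbf X)=w(p_u)$.

Let $r$ be rational. If $Y_0>r$, then $L>r$ or $Q>r$. In the first case $p_r>\theta_r$, so $\varphi_r=1$. Therefore
$$
\mathbf P(Y_0>r\mid\mathbf X)\le\varphi_r+(1-\varphi_r)w(p_r).
$$
Conditional independence, (2.6) and (2.4) yield
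$$
\mathbf P(X(t)\le r<Y_0)\le\mathbb E[\varphi_rq_r]+\tfrac12\mathbb E[(1-\varphi_r)p_r]=\tfrac34\varepsilon^*_t(r).\tag{2.7}
$$
If $Y_0<r$, then $M<r$ or $Q<r$. In the first case $p_r<\theta_r$, so $\varphi_r=0$. Therefore
$$
\mathbf P(Y_0<r\mid\mathbf X)\le1-\varphi_r+\varphi_r(1-w(p_r)),
$$
and in the same way
$$
\mathbf P(Y_0<r<X(t))\le\mathbb E[(1-\varphi_r)p_r]+\tfrac12\mathbb E[\varphi_rq_r]=\tfrac34\varepsilon^*_t(r).\tag{2.8}
$$
Now let $r$ decrease strictly to $u$. The left sides of (2.7) and (2.8) tend to $\mathbf P(X(t)\le u<Y_0)$ and $\mathbf P(Y_0\le u<X(t))$, and the right sides tend to $\frac34\varepsilon_t^*(u)$. So (2.3) gives the first inequality. Integration over $W$ gives the second.

(ii) By Lemma 2.2, a.s. $\{Z>r\}=\{p_r>\theta_r\}=\{p_r\ge\theta_r\}$ for all rational $r$. Hence $L=M=Z$ and $Y_0=Z$. By Lemma 2.1, the events $\{\widehat X(t)>r\}$ and $\{Z>r\}$ are nested. They have equal probabilities, so $\widehat X(t)=Z$ a.s. ∎

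**Remark 2.4.**

1. The bound can be summed or integrated over the levels. Thus the same $\widehat X$ solves the problem of [5, Section 2] up to the factor 3/2 for every choice of $u_1,\dots,u_k$, even against nonlinear competitors. The same holds for the law-preserving problem of [12] with any measure on the levels.
2. Since $X(t_j)\in\mathcal A$, we have $\varepsilon_t(u,\widehat X(t))\le3\min_j\mathbf P(X(t_j)\le u<X(t))$. Hence $\widehat X(t_j)=X(t_j)$ a.s. If $X$ is stochastically continuous, the error tends to zero at every level as $\min_j\|t-t_j\|\to0$.
3. A conditional simulation of $X(t)$ has error $2\mathbb E[p_uq_u]\le2\mathbb E[\varphi_uq_u+(1-\varphi_u)p_u]=2\varepsilon_t^*(u)$. This is the factor 2 mentioned in the introduction.

For continuous marginals, the randomization can be removed at an arbitrarily small cost. We adapt the purification idea of Dvoretzky, Wald and Wolfowitz [6], using the extreme point argument of Lindenstrauss [11].

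**Theorem 2.5.** *Fix $t$. Let $F$ be continuous and $\varepsilon_t^*>0$ on $J=\{u:0<F(u)<1\}$. For every $\delta>0$ there is an admissible predictor $Y=g(\mathbf X)$, depending on the data only, with $\varepsilon_t(u,Y)\le(\frac32+\delta)\varepsilon_t^*(u)$ for all $u$.*

*Proof.* The function $\varepsilon^*_t$ is continuous and positive on the open interval $J$. So we can split $J$ into intervals $I_i=(u_i,u_{i+1}]$, $i\in\mathbb Z$, with
$$
4\big(F(u_{i+1})-F(u_i)\big)\le\delta\inf_{I_i}\varepsilon^*_t.
$$
Outside $J$ all admissible predictors have error zero. By (2.2), it suffices to find $Y=g(\mathbf X)\in\mathcal A$ with the same error as $\widehat X(t)$ at every $u_j$.

Let $\mathcal H_i=\{1\}\cup\{p_{u_j}:|j|\le|i|\}$. Let $\mathcal K$ be the set of sequences $(\psi_i)_{i\in\mathbb Z}$ of nonnegative functions of $\mathbf X$ such that $\sum_i\psi_i\le1$ and
$$
\mathbb E[\psi_ih]=\mathbb E\big[\mathbb I\{\widehat X(t)\in I_i\}\,h\big],\qquad h\in\mathcal H_i,\ i\in\mathbb Z .
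$$
Taking $h=1$ shows that $\sum_i\psi_i=1$ a.s. The set $\mathcal K$ contains $\big(\mathbf P(\widehat X(t)\in I_i\mid\mathbf X)\big)_i$. It is convex and compact in the product of the weak $L^2$ topologies, so it has an extreme point $(\psi_i)$.

Suppose that $\psi_i,\psi_j\ge\eta>0$ on a set $B$ of positive probability, with $i\ne j$. The law of $\mathbf X$ has no atoms and $\mathcal H_i\cup\mathcal H_j$ is finite. So there is a nonzero function $k$ of $\mathbf X$, with $|k|\le\eta\mathbb I_B$, orthogonal to $\mathcal H_i\cup\mathcal H_j$. Both perturbations $(\psi_i\pm k,\psi_j\mp k)$ stay in $\mathcal K$, a contradiction. Hence $\psi_i=\mathbb I_{B_i}$ for a partition $(B_i)$.

On each $B_i$ of positive probability, $X(t_1)$ has a continuous conditional law. Define $Y$ on $B_i$ as the monotone transform of $X(t_1)$ whose conditional law is that of $X(0)$ given $X(0)\in I_i$. Then $Y\in\mathcal A$, and
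$$
\mathbf P(Y>u_j,X(t)>u_j)=\sum_{i\ge j}\mathbb E[\psi_ip_{u_j}],\qquad \mathbf P(Y\le u_j<X(t))=\sum_{i<j}\mathbb E[\psi_ip_{u_j}].
$$
For $j\ge0$ the first sum has the same value as for $\widehat X(t)$, and for $j<0$ the second one does. Either value determines the error at $u_j$. ∎

## 3. Extrapolation of Gaussian and Elliptical Random Fields

Let $G$ be a centered measurable stationary Gaussian field with covariance function $C$, where $C(0)=1$. Let $S>0$ be an independent random variable, and put
$$
X(t)=\mu+\sigma S\,G(t).
$$
Nothing is assumed about the law of $S$. Student fields and sub-Gaussian $\alpha$-stable fields [18] are of this form. As in [5], let $\Sigma=(C(t_i-t_j))_{i,j}$, $c_t=(C(t-t_j))_j$ and
$$
b_0=c_t^\top\Sigma^{-1}c_t,\qquad b_1=\mathbf e^\top\Sigma^{-1}c_t,\qquad b_2=\mathbf e^\top\Sigma^{-1}\mathbf e,
$$
where $\Sigma$ is assumed positive definite. We have $b_0\le1$, with equality only if $G(t)$ is a linear combination of the $G(t_j)$.

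**Example 3.1.** Let $S=1$, $\mu=0$ and $0<b_0<1$. Each $p_u$ is a strictly increasing function of the admissible predictor $Z=c_t^\top\Sigma^{-1}\mathbf X/\sqrt{b_0}$. By Lemma 2.2 and Theorem 2.3(ii), $\widehat X(t)=Z$. So (2.5) reduces to the predictor of [5, Theorem 3.5].

We turn to unknown parameters and consider two models:

- **(a)** $S=1$, $\sigma$ is fixed, and $\mu\in\mathbb R$ is unknown;
- **(b)** $S$ has an arbitrary fixed law, and both $\mu\in\mathbb R$ and $\sigma>0$ are unknown.

Let $\mathcal A_0$ be the class of predictors $g(\mathbf X,V)$, with $g$ free of the unknown parameters, which have the law of $X(0)$ for all values of these parameters. In model (a), its linear members are the predictors compared in [5, Theorem 3.2]. Lemma 2.2 does not solve the problem in $\mathcal A_0$, since its optimal events depend on $\mu$.

For (a) we use a completeness argument in the manner of Lehmann and Scheffé [10]. We then reduce (b) to (a). This requires undoing a convolution with the law of $\log S$, whose characteristic function may have zeros. The following lemma shows that a one-sided bound is enough.

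**Lemma 3.2.** *Let $H:\mathbb R\to\mathbb R$ be bounded and continuous, with $H(x)\ge-Ke^x$ for $x\le0$ and some $K\ge0$. If a real random variable $\xi$ satisfies $\mathbb EH(x+\xi)=0$ for all $x$, then $H\equiv0$.*

*Proof.* Let $k$ be the density of $N-\xi$, where $N$ is standard normal and independent of $\xi$. Then $H*k=0$. By [16, Theorem 9.3], the distributional Fourier transform of $H$ is supported in the zero set of the Fourier transform of $k$. It therefore vanishes on an interval $(-\delta,\delta)$. By Carleman's theorem [9, Section VI.8], this implies that
$$
H_-(z)=\int_{-\infty}^0H(x)e^{zx}dx\quad(\operatorname{Re}z>0),\qquad H_+(z)=-\int_0^\infty H(x)e^{zx}dx\quad(\operatorname{Re}z<0)
$$
continue each other analytically across $\{iy:|y|<\delta\}$.

Now $H_-(z)+K/(z+1)$ is the Laplace transform of the nonnegative function $H(-y)+Ke^{-y}$, $y\ge0$. By Landau's theorem [20, Chapter II, Theorem 5b], such a transform is singular at its abscissa of convergence, if that is finite. Ours converges for $\operatorname{Re}z>0$ and is regular at $0$. So the integral $H_-$ converges absolutely for $\operatorname{Re}z>-2\eta$, with some $\eta>0$.

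Thus $H_-$ and $H_+$ together define an entire function. It is bounded on $\operatorname{Re}z\ge-\eta$ and on $\operatorname{Re}z\le-\eta$, and it tends to $0$ as $z\to+\infty$. By Liouville's theorem it vanishes. Uniqueness of the Laplace transform gives $H\equiv0$. ∎

**Theorem 3.3.** *In model* (a) *or* (b), *let $c_t$ and $\mathbf e$ be linearly independent. Put $X^\circ=\boldsymbol\lambda^\top\mathbf X$ with the weights of* [5, Theorem 3.2],
$$
\boldsymbol\lambda=\frac{\Sigma^{-1}\mathbf e}{b_2}+\kappa\,\Sigma^{-1}\Big(c_t-\frac{b_1}{b_2}\mathbf e\Big),\qquad\kappa=\sqrt{\frac{b_2-1}{b_0b_2-b_1^2}} .
$$
*Then $X^\circ\in\mathcal A_0$. For every $Y\in\mathcal A_0$, all parameter values and all $u,v\in\mathbb R$,*
$$
\mathbf P(X(t)>u,\ Y>v)\le\mathbf P(X(t)>u,\ X^\circ>v).\tag{3.1}
$$
*In particular, $X^\circ$ minimizes $\varepsilon_t(u,\cdot)$ over $\mathcal A_0$ at every level.*

*If $b_0<1$, equality in* (3.1) *for one parameter value and one pair $(u,v)$ forces $\{Y>v\}=\{X^\circ>v\}$ a.s. In this case $X^\circ$ is the a.s. unique member of $\mathcal A_0$ which is optimal at all levels.*

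*Proof.* By the Cauchy–Schwarz inequality, $b_0b_2>b_1^2$. It also gives $1=(\mathbf e^\top\mathbf e_j)^2\le b_2$, with equality only if $\Sigma\mathbf e_j=\mathbf e$. This cannot hold for both $j=1$ and $j=2$, so $0<\kappa<\infty$. Write $X^\circ=T+\kappa R$, where
$$
T=\frac{\mathbf e^\top\Sigma^{-1}\mathbf X}{b_2},\qquad R=c_t^\top\Sigma^{-1}(\mathbf X-T\mathbf e).
$$

*Model* (a). The vector $\mathbf X-T\mathbf e$ is uncorrelated with $T$, hence independent of it, and its law does not depend on $\mu$. We have $T\sim N(\mu,\sigma^2/b_2)$ and $R\sim N(0,\sigma^2(b_0-b_1^2/b_2))$. Thus $X^\circ\sim N(\mu,\sigma^2)$ for every $\mu$.

Let $Y\in\mathcal A_0$ and $\chi=\mathbb I\{X^\circ>v\}-\mathbb I\{Y>v\}$. Integrating out $(\mathbf X-T\mathbf e,V)$ gives $\mathbb E[\chi\mid T]=k(T)$, where $k$ is a bounded function not depending on $\mu$. Since $\mathbb Ek(T)=0$ for all $\mu$, completeness of the normal location family yields
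$$
\mathbb E[\chi\mid T]=0\quad\text{a.s.}\tag{3.2}
$$

Given $(\mathbf X,V)$, the variable $X(t)$ is normal with mean $(1-b_1)\mu+b_1T+R$ and variance $\sigma^2(1-b_0)$. Hence
$$
\mathbf P(X(t)>u\mid\mathbf X,V)=\Psi(b_1T+R)
$$
for a bounded nondecreasing function $\Psi$, which is strictly increasing if $b_0<1$. Put $r(T)=(v-T)/\kappa$. By (3.2), the right side of (3.1) minus its left side equals
$$
\mathbb E\big[\chi\,\Psi(b_1T+R)\big]=\mathbb E\Big[\chi\,\big(\Psi(b_1T+R)-\Psi(b_1T+r(T))\big)\Big].
$$
We have $\chi\ge0$ on $\{R>r(T)\}=\{X^\circ>v\}$, and $\chi\le0$ elsewhere. So the last integrand is nonnegative, which proves (3.1). If $b_0<1$, its second factor is a.s. nonzero, and equality forces $\chi=0$ a.s.

*Model* (b). Let $\mathbf Q_{\mu,s}$ denote the Gaussian model with mean $\mu$ and standard deviation $s$. Model (b) is the mixture of $\mathbf Q_{\mu,\sigma S}$ over $S$, so $X^\circ\in\mathcal A_0$. For $Y\in\mathcal A_0$, fix $\mu$ and $v\ne\mu$, and put
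$$
H(x)=\mathbf Q_{\mu,e^x}(Y>v)-\overline\Phi\big((v-\mu)e^{-x}\big).
$$
This function is bounded, and it is continuous by Scheffé's lemma. The law constraint for $\sigma=e^x$ says that $\mathbb EH(x+\log S)=0$.

We use $\overline\Phi(y)\le1/y$ for $y>0$. If $v>\mu$, then $H(x)\ge-e^x/(v-\mu)$. If $v<\mu$, then
$$
-H(x)=\mathbf Q_{\mu,e^x}(Y\le v)-\overline\Phi\big((\mu-v)e^{-x}\big)\ge-e^x/(\mu-v).
$$
In both cases $H\equiv0$ by Lemma 3.2. Hence $Y\sim N(\mu,s^2)$ under every $\mathbf Q_{\mu,s}$.

By case (a), inequality (3.1) holds under every $\mathbf Q_{\mu,s}$, and therefore under the mixture. Equality under the mixture implies equality under some $\mathbf Q_{\mu,s}$. For $b_0<1$ this gives $\chi=0$ a.s., because all these laws of $(\mathbf X,V)$ have the same null sets.

In both models, uniqueness follows by letting $u=v$ run through the rationals. ∎

## 4. Extrapolation of Infinitely Divisible Moving Averages

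Let $\Lambda$ be a homogeneous, independently scattered, infinitely divisible random measure on $\mathbb R^d$, see [15], and let
$$
X(t)=\int_{\mathbb R^d}f(t-x)\,\Lambda(dx).\tag{4.1}
$$
For Gaussian fields, Example 3.1 shows that nothing is lost by using one predictor for all levels. For every $\alpha<2$, stable fields already force the full factor of Theorem 2.3. The reason is that an observation can announce a large value without revealing its sign.

**Theorem 4.1.** *For every $d\ge1$ and $\alpha\in(0,2)$, there is a symmetric $\alpha$-stable field* (4.1), *observed at $t_1=0$, with the following property. For each $c<3/2$ there are a ball $W$ and a number $u>0$ such that every admissible extrapolator $Y$ satisfies*
$$
\mathcal E(u,Y)+\mathcal E(-u,Y)>c\,\big(\mathcal E^*(u)+\mathcal E^*(-u)\big).
$$

*Proof.* Let $\Lambda$ be symmetric $\alpha$-stable with Lebesgue control measure. With $B=[0,1]^{d-1}$, put $f=f_1+f_2$, where
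$$
f_1=\sum_{k\ge0}2^{-k/\alpha}\,\mathbb I_{[k,k+\frac12)\times B},\qquad f_2=\sum_{k\ge0}(-1)^k2^{-k/\alpha}\,\mathbb I_{[k+\frac12,k+1)\times B}.
$$
Let $f_0=\mathbb I_{[-1,0)\times B}$ and $t=\mathbf e_1$. Then $f(\cdot+t)=2^{-1/\alpha}(f_1-f_2)+f_0$. The functions $f_0,f_1,f_2$ are carried by disjoint sets, and $\int|f_i|^\alpha=1$. Hence
$$
X(0)=Z_1+Z_2,\qquad X(t)=D+Z_0,\qquad D=2^{-1/\alpha}(Z_1-Z_2),
$$
with independent standard symmetric $\alpha$-stable $Z_0,Z_1,Z_2$. The variable $D$ is standard too. The tail $m(u)=\mathbf P(Z_0>u)$ is asymptotic to a positive multiple of $u^{-\alpha}$ as $u\to\infty$ [18, Property 1.2.15]. So $1-F(u)=F(-u)\sim2m(u)$.

*One level.* Let $Y'=2^{-1/\alpha}|X(0)|$, so that $\mathbf P(Y'>u)=2m(u)$. The event $\{Y'>u,X(t)>u\}$ contains the disjoint events
$$
\{2^{-1/\alpha}Z_1>u+2\sqrt u,\ |Z_0|,|Z_2|\le\sqrt u\},\qquad\{-2^{-1/\alpha}Z_2>u+2\sqrt u,\ |Z_0|,|Z_1|\le\sqrt u\}.
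$$
Each has probability $(\frac12+o(1))m(u)$. So for $Y'$ both probabilities in (2.3) are at most $(1+o(1))m(u)$. By the symmetry of $X$,
$$
\varepsilon_t^*(-u)=\varepsilon^*_t(u)\le(2+o(1))\,m(u).\tag{4.2}
$$

*Two levels.* Let $Y\in\mathcal A$. Exchanging $Z_1$ with $Z_2$ and replacing $Z_0$ by $-Z_0$ preserves $Y$ and changes the sign of $X(t)$. Since $F$ is continuous, it follows that
$$
\varepsilon_t(u,Y)+\varepsilon_t(-u,Y)=4(1-F(u))-2\,\mathbf P(|Y|>u,\ X(t)>u).
$$
Fix $\delta\in(0,1)$. If $X(t)>u$, then one of $D,Z_0$ exceeds $(1-\delta)u$, or both exceed $\delta u$. As $Z_0$ is independent of $(Y,D)$,
$$
\mathbf P(|Y|>u,\ X(t)>u)\le m((1-\delta)u)+2(1-F(u))\,m((1-\delta)u)+m(\delta u)^2 .
$$
The right side is asymptotic to $(1-\delta)^{-\alpha}m(u)$, and $\delta$ is arbitrary. Hence, uniformly in $Y\in\mathcal A$,
$$
\varepsilon_t(u,Y)+\varepsilon_t(-u,Y)\ge(6-o(1))\,m(u).\tag{4.3}
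$$

*Passage to a ball.* Let $W$ be a ball centered at $t$. Let $\eta$ be the supremum over $s\in W$ of the scale parameter of $X(s)-X(t)$. Translations are continuous in $L^\alpha$, so $\eta\to0$ as $W$ shrinks. Uniformly in $s\in W$ and $Y\in\mathcal A$,
$$
\begin{aligned}
|\varepsilon_s(\pm u,Y)-\varepsilon_t(\pm u,Y)|&\le\mathbf P(|X(s)-X(t)|>\delta u)+\mathbf P(|X(t)\mp u|\le\delta u)\\
&\le2\big((\eta/\delta)^\alpha+(1-\delta)^{-\alpha}-(1+\delta)^{-\alpha}+o(1)\big)\,m(u).
\end{aligned}
$$
Choosing first $\delta$, then $W$, and then $u$, we make the coefficient of $m(u)$ as small as we like. So (4.2) and (4.3) hold throughout $W$ with constants arbitrarily close to 2 and 6. Integration over $W$ completes the proof. ∎

Finally, we show that Theorem 2.3 has no analogue for linear predictors, whatever the constant. Part (i) below is related to Marcinkiewicz's theorem on identically distributed linear forms [14].

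**Theorem 4.2.** *In* (4.1), *let $f(x)=\exp\big(-1/(1-\|x\|^2)\big)\mathbb I\{\|x\|<1\}$. Suppose that the Lévy measure $\nu$ of $\Lambda$ satisfies $0<\int|y|^r\nu(dy)<\infty$ for some $r>0$.*

(i) *If $\boldsymbol\lambda^\top\mathbf X\in\mathcal A$, then $\boldsymbol\lambda=\pm\mathbf e_j$ for some $j$.*

(ii) *Let $W=[-1,1]^d$, and let $X$ be observed on $h\mathbb Z^d\cap[-2,2]^d$. There is $c>0$ such that, for small $h$, every linear admissible extrapolator $Y$ satisfies the first relation below, while $\widehat X$ satisfies the second for every $N$:*
$$
\int_{\mathbb R}\frac{\mathcal E(u,Y)}{1+u^2}\,du\ge ch,\qquad\int_{\mathbb R}\frac{\mathcal E(u,\widehat X)}{1+u^2}\,du=O(h^N)\quad(h\to0).
$$

*Proof.* (i) Put $g=\sum_j\lambda_jf(t_j-\cdot)$. The Lévy measure of $\int g\,d\Lambda$ is the image of $v_d\otimes\nu$ under $(x,y)\mapsto g(x)y$, restricted to $\mathbb R\setminus\{0\}$ [15, Theorem 2.7]. Equality of the laws therefore gives
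$$
\Big(\int_{g\ne0}|g|^zdx-\int_{f\ne0}f^zdx\Big)\int|y|^z\nu(dy)=0,\qquad\operatorname{Re}z=r .
$$
The second factor is continuous on this line and nonzero at $z=r$. The first is analytic for $\operatorname{Re}z>0$, so it vanishes identically. Letting $z\downarrow0$, we find that $\{g\ne0\}$ has the volume of one unit ball.

Let $B_j$ be the open unit ball centered at $t_j$. We claim that $g\ne0$ a.e. on $\bigcup_{\lambda_j\ne0}B_j$. Otherwise there is a nonempty $I\subset\{j:\lambda_j\ne0\}$ such that
$$
g_I(x)=\sum_{j\in I}\lambda_j\exp\big(-1/(1-\|x-t_j\|^2)\big)
$$
vanishes on a subset of positive volume of the convex set $\bigcap_{j\in I}B_j$. By real analyticity it vanishes on this whole set. Take $x$ in this set, and take $y$ on exactly one of the spheres $\partial B_j$, $j\in I$. The function $z\mapsto g_I(x+z(y-x))$ extends analytically to $\mathbb C$ minus finitely many points. It vanishes for small real $z$, hence identically. But exactly one summand is singular at $z=1$, a contradiction.

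Comparing volumes shows that exactly one $\lambda_j$ is nonzero. Then $\int|g|^r=\int f^r$ gives $|\lambda_j|=1$.

(ii) Put $\rho(Y,Z)=\mathbb E|\arctan Y-\arctan Z|$. This is a metric, and by Fubini's theorem
$$
\int\frac{\varepsilon_t(u,Y)}{1+u^2}\,du=\rho(X(t),Y).
$$
For $\|s\|\ge2$, the variables $X(0)$ and $X(s)$ are independent and nondegenerate. So $\rho(X(0),X(s))$ equals a constant $c_0>0$.

For $s\ne0$ and $\beta=\pm1$, apply the triangle inequality along the chain $\beta^kX(ks)$, $0\le k\le2\lceil1/\|s\|\rceil$. By stationarity and the oddness of $\arctan$, all steps have the same length. Thus
$$
\rho(X(0),\beta X(s))\ge\tfrac14c_0\min\{\|s\|,1\}.
$$
A fixed positive fraction of $W$ lies at distance at least $h/4$ from the grid. Together with (i), this proves the lower bound.

For the upper bound, fix an integer $k\ge1$. For $t\in W$ and small $h$, let $Y$ be the tensor-product Lagrange interpolant of $X$ at $t$, based on a block of $k^d$ consecutive grid points adjacent to $t$. Its weights are bounded uniformly in $t$ and $h$, and they reproduce polynomials of degree less than $k$. Since $f$ is smooth with compact support, Taylor's formula gives $X(t)-Y=\int g\,d\Lambda$, where $|g|\le C_kh^k$ and $g$ is supported in a ball of radius 2.

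Write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda''$ is the compound Poisson part formed by the jumps of modulus greater than 1. Put $a=\min\{r,1\}$. The measure $\Lambda'$ has finite mean and variance per unit volume, and $x\mapsto x^a$ is subadditive. Hence, uniformly in $t$,
$$
\mathbb E\Big|\int g\,d\Lambda'\Big|=O(h^k),\qquad\mathbb E\Big|\int g\,d\Lambda''\Big|^a\le\int|g|^adx\int_{|y|>1}|y|^a\nu(dy)=O(h^{ka}).
$$
As $\arctan$ is bounded and Lipschitz, $\rho(X(t),Y)=O(h^{ka})$. By Theorem 2.3 and (2.3),
$$
\varepsilon_t(u,\widehat X(t))\le\tfrac32\,\varepsilon_t(u,\mathcal RY)\le3\,\varepsilon_t(u,Y).
$$
It remains to integrate over $u$ and $t$ and to take $k\ge N/a$. ∎

In summary, the choice of levels in level set extrapolation can be avoided for every stationary field, at a worst-case price of exactly 3/2. For Gaussian fields with unknown mean, and for their scale mixtures with unknown location and scale, a linear predictor is exactly optimal among all law-preserving ones. For other fields our construction needs the conditional law of $X(t)$ given the data, and the case of unknown parameters remains open.
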